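Claude

*Autonomous unpublished manuscript*

UDC 517.53, 519.6

# CAYLEY'S PROBLEM FOR A DERIVATIVE-FREE METHOD WITH A MIDPOINT NODE

**Abstract.** We study the two-step derivative-free method of G. Argyros, M. Argyros, I. K. Argyros and S. George from arbitrary initial points. For a complex quadratic polynomial with distinct roots, the initial pairs from which the method fails form a closed subset of $\mathbb C^2$ of Hausdorff dimension exactly three. In particular, the method converges from almost every pair. For such polynomials and a spherically distributed random start, the mean number of steps to accuracy $\varepsilon$ is at most $\log_2\ln(1/\varepsilon)+O(1)$. The proof rests on a Hardy space estimate for the Jacobians of the backward iteration. An explicit cycle shows that the restriction on the degree is necessary.

**Key words:** *derivative-free method, global convergence, Cayley's problem, Hausdorff dimension*

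**2020 Mathematics Subject Classification:** *65H04, 37F80, 37F35, 32A35*

## 1. Introduction

Let $\mathbb D$ be the open unit disk, $\mathbb T$ the unit circle, and $\Delta(c,h)\subset\mathbb C^2$ the open bidisk with center $c$ and both radii equal to $h$. For a complex polynomial $F$, put $[\alpha,\beta;F]=(F(\alpha)-F(\beta))/(\alpha-\beta)$ and $[\alpha,\alpha;F]=F'(\alpha)$.

To solve the equation
$$F(x)=0,\tag{1}$$
the paper [1] uses the iteration
$$\begin{aligned}y_n&=x_n-B_n^{-1}F(x_n)\quad(n\geqslant1),\\ x_{n+1}&=x_n-A_n^{-1}F(x_n)\quad(n\geqslant0),\end{aligned}\tag{2}$$
where $m_n=(x_n+y_n)/2$, $A_n=[m_n,x_n;F]$ and $B_n=[m_{n-1},x_n;F]$. The analysis in [1] is set in Banach spaces and is semi-local: the initial data must satisfy smallness conditions. We ask how large the set of *all* bad initial pairs is. Denote by $\mathcal E$ the set of pairs $(x_0,y_0)\in\mathbb C^2$ for which some $A_n$ or $B_n$ vanishes, or $\{x_n\}$ does not converge to a root.

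For Newton's method and $F(z)=z^2-1$, this question was answered by Schröder [12] and Cayley [4]. The substitution
$$w(z)=\frac{z-1}{z+1}$$
turns the method into squaring, so it fails only on a line. The same substitution turns the secant method into the monomial recursion $w(x_{n+1})=w(x_n)w(x_{n-1})$, which can be solved explicitly; see [2], [7] for the dynamics of that method. A dynamical framework for methods with memory is developed in [3]. Convergence almost everywhere is not automatic even in degree two, as the Chebyshev–Halley family shows [6].

In method (2), both substeps are multiplicative in $w$, but the midpoint is not, and we know of no closed formula for the iterates. We use a different property of the midpoint. If $x_n$ and $m_n$ lie on opposite sides of the imaginary axis, then so did $x_{n-1}$ and $m_{n-1}$. The backward iteration is therefore a holomorphic birational self-map of a bidisk. It is related to the two-dimensional Blaschke products of [10], but its components are not products of functions of one variable.

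We prove that, for every quadratic with distinct roots, $\mathcal E$ is closed and has Hausdorff dimension three. This is the least dimension of a set separating two basins in $\mathbb C^2$. To our knowledge, even the fact that $\mathcal E$ has measure zero is new.

Section 2 contains this theorem, a bound for the mean number of steps, and a version for real data. Section 3 gives two examples, the second of which shows that $\mathcal E$ can have interior points in every degree $d\geqslant3$.

## 2. Global convergence

Method (2) commutes with affine changes of variable and does not change when $F$ is multiplied by a nonzero constant. So we take $F(z)=z^2-1$ throughout this section. We describe the iteration by the *states* $p_n=(x_n,m_n)$, and identify $(x_0,y_0)$ with $p_0$. The state $p_{n+1}$ is defined when $A_n=x_n+m_n$ and $B_{n+1}=x_{n+1}+m_n$ are nonzero.

If $\alpha+\beta\neq0$ and $\gamma=\alpha-F(\alpha)/(\alpha+\beta)$, then
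$$\gamma\mp1=\frac{(\alpha\mp1)(\beta\mp1)}{\alpha+\beta}.\tag{3}$$
Hence, with $u_n=w(x_n)$ and $v_n=w(m_n)$,
$$u_{n+1}=u_nv_n,\qquad w(y_{n+1})=u_{n+1}v_n.\tag{4}$$
The value $\infty$ is allowed here. The product $0\cdot\infty$ is excluded by $\alpha+\beta\ne0$. Recall that $w$ maps the right half-plane onto $\mathbb D$ and that $w(-z)=1/w(z)$.

The space of states is the disjoint union of $Q$, $-Q$, $D$, $-D$ and $\Pi$, where
$$\begin{aligned}Q&=\{(x,m):\operatorname{Re}x\geqslant0,\ \operatorname{Re}m\geqslant0,\ \operatorname{Re}(x+m)>0\},\\ D&=\{(x,m):\operatorname{Re}x>0>\operatorname{Re}m\},\\ \Pi&=\{(x,m):\operatorname{Re}x=\operatorname{Re}m=0\}.\end{aligned}$$
The iteration commutes with $p\mapsto-p$, so statements about $Q$ and $D$ carry over to $-Q$ and $-D$.

**Lemma 1.** *If $p_k\in Q$, then $\rho=|u_kv_k|<1$, all later states are defined, and*
$$\max\{|u_n|,|v_n|\}\leqslant\rho^{2^{n-k-1}}\qquad(n>k).$$

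**Proof.** We have $\operatorname{Re}A_k>0$ and, by (4), $|u_{k+1}|=\rho<1$. Thus $\operatorname{Re}B_{k+1}>0$ and $|w(y_{k+1})|\leqslant\rho$. The set $\{z:|w(z)|\leqslant\rho\}$ is convex, being a disk or a point, so it also contains $m_{k+1}$. Therefore $p_{k+1}\in Q$ and $|u_{k+1}v_{k+1}|\leqslant\rho^2$. Induction finishes the proof. □

On $D$ we use the coordinates $\zeta=(u,t)=(w(x),w(-m))\in\mathbb D^2$, and write $\zeta_n=(u_n,t_n)$, so that $t_n=1/v_n$. Define
$$\omega(u,t)=w\big(w^{-1}(u)+2w^{-1}(t)\big)=\frac{1+t-2ut}{2-u-ut},\qquad G(u,t)=(u^2\omega,\,u\omega).\tag{5}$$
The first expression shows that $|\omega|<1$ on $\mathbb D^2$. Consequently, $G$ maps $\mathbb D^2$ holomorphically into
$$\Gamma=\{(u,t)\in\mathbb D^2:\ |t|^2\leqslant|u|\leqslant|t|\}.$$

**Lemma 2.** *Let $p_{n+1}$ be defined. If $p_{n+1}\in D$, then $p_n\in D$, $u_{n+1}\neq0$ and $\zeta_n=G(\zeta_{n+1})$. Moreover, $p_{n+1}\in\Pi$ if and only if $p_n\in\Pi$.*

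**Proof.** Let $p_{n+1}\in D$. Since $-y_{n+1}=x_{n+1}+2(-m_{n+1})$, we have
$$1/w(y_{n+1})=\omega(\zeta_{n+1})\in\mathbb D.$$
As $u_{n+1}$ is finite, the first identity in (4) gives $v_n\neq\infty$. The second then gives $u_{n+1}\ne0$ and $t_n=u_{n+1}\omega(\zeta_{n+1})$. Finally, $u_n=u_{n+1}t_n$. Thus $\zeta_n=G(\zeta_{n+1})\in\mathbb D^2$.

For the last assertion, $p_{n+1}\in\Pi$ means that $|u_{n+1}|=|w(y_{n+1})|=1$. By (4), this is equivalent to $|u_n|=|v_n|=1$. □

The main estimates concern the complex Jacobian $J_n$ of the iterate $G^n=(U_n,T_n)$. The first uses the Schwarz–Pick lemma. The second uses the injectivity of $G^n$ almost everywhere on the torus.

**Lemma 3.** *For all $n\geqslant0$, $(u,t)\in\mathbb D^2$ and $r,s\in[0,1)$,*
$$|J_n(u,t)|\leqslant\frac{|u|^{2^n-1}}{1-|t|^2},\tag{6}$$
$$\int_0^{2\pi}\!\!\int_0^{2\pi}|J_n(re^{i\varphi},se^{i\psi})|\,d\varphi\,d\psi\leqslant4\pi^2.\tag{7}$$

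**Proof.** Both estimates are clear for $n=0$. Differentiation of (5) gives $J_1=u^2\omega\,\partial_t\omega=U_1\,\partial_t\omega$. By the Schwarz–Pick lemma in the variable $t$, and since $|T_1|\leqslant|\omega|$,
$$|J_1|\leqslant|U_1|\,\frac{1-|\omega|^2}{1-|t|^2}\leqslant|U_1|\,\frac{1-|T_1|^2}{1-|t|^2}.$$
The chain rule yields
$$|J_n|\leqslant|U_1\cdots U_n|\,\frac{1-|T_n|^2}{1-|t|^2}.$$
Since $|U_j|\leqslant|u|^{2^j}$, we obtain (6).

The map $G$ is birational, because
$$u=U_1/T_1,\qquad \omega=T_1^2/U_1,\qquad 2w^{-1}(t)=w^{-1}(\omega)-w^{-1}(u).$$
By (5), it commutes with $(u,t)\mapsto(1/\bar u,1/\bar t)$. The map $G^n$ inherits both properties. Hence there is a nonzero polynomial $q$ such that $G^n$ is holomorphic and injective on $\{q\neq0\}$ and maps $\mathbb T^2\cap\{q\ne0\}$ into $\mathbb T^2$. The zeros of $q$ have measure zero in $\mathbb T^2$. In angular coordinates, the Jacobian of this map of the torus has modulus $|J_n|$. A change of variables gives
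$$\int_{\mathbb T^2}|J_n|\,d\varphi\,d\psi\leqslant4\pi^2.\tag{8}$$

For $\xi\in\mathbb T^2$ with $q(\xi)\ne0$, the function $\lambda\mapsto J_n(\lambda\xi)$ is rational and is holomorphic in $\mathbb D$. By (8) and Fubini's theorem, it is integrable on $\mathbb T$ for almost every $\xi$. For such $\xi$ it has no poles in $\overline{\mathbb D}$. So the mean of its modulus over $|\lambda|=r$ is at most the mean over $|\lambda|=1$. Integration in $\xi$ proves (7) for $r=s$. The left-hand side of (7) is nondecreasing in each radius by subharmonicity, and the general case follows. □

To pass from Jacobians to coverings, we use *Lelong's inequality* [5, §15]: a closed two-dimensional complex submanifold of an open ball of radius $r$ in $\mathbb C^4$ that passes through the center has four-dimensional volume at least $\pi^2r^4/2$. The idea of applying it to a graph comes from Gromov's entropy estimate [9].

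**Lemma 4.** *Let $g=(g_1,g_2):\mathbb D^2\to\mathbb D^2$ be holomorphic, with $|\det g'|\leqslant\delta$ for some $\delta\in(0,1]$. Then the image of the closure of $\Delta(0,\frac14)$ can be covered by at most $2^{10}\delta^{-2}$ balls of radius $\delta$.*

**Proof.** The set
$$V=\{(g(\zeta),\delta\zeta):\zeta\in\Delta(0,\tfrac12)\}$$
is a closed complex submanifold of $\mathbb C^2\times\Delta(0,\frac\delta2)$. Cauchy's estimate gives $|\partial_jg_i|\leqslant2$ on $\Delta(0,\frac12)$. By the Cauchy–Binet formula,
$$\operatorname{vol}V=\int_{\Delta(0,1/2)}\Big(|\det g'|^2+\delta^2\sum_{i,j}|\partial_jg_i|^2+\delta^4\Big)\leqslant2\pi^2\delta^2.$$

Choose a maximal family $a_1,\dots,a_M$ in the closure of $\Delta(0,\frac14)$ whose images under $g$ are at mutual distances at least $\delta/2$. The open balls of radius $\delta/4$ about the points $(g(a_i),\delta a_i)$ are disjoint and lie in $\mathbb C^2\times\Delta(0,\frac\delta2)$. Lelong's inequality gives $M\pi^2\delta^4/2^9\leqslant2\pi^2\delta^2$. By maximality, the balls of radius $\delta$ about the points $g(a_i)$ form the required cover. □

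Let $\tau$ be the first index with $p_\tau\in Q\cup(-Q)$, and put $\tau=\infty$ if there is none. Let $\mathbb P$ be the probability under which $x_0$ and $m_0$ are independent and uniformly distributed on the Riemann sphere, that is, with density $\pi^{-1}(1+|z|^2)^{-2}$. It has the same null sets as Lebesgue measure on $\mathbb C^2$. We can now state the main result.

**Theorem 1.** *Apply method (2) to $F(z)=z^2-1$.*

*(i) An initial pair lies outside $\mathcal E$ if and only if $\tau<\infty$. In that case the limit is $x_*=\pm1$ according as $p_\tau\in\pm Q$, and*
$$\left|\frac{x_n-x_*}{x_n+x_*}\right|\leqslant\rho^{2^{n-\tau-1}}\quad(n>\tau),\qquad\rho=\left|\frac{x_{\tau+1}-x_*}{x_{\tau+1}+x_*}\right|<1.\tag{9}$$

*(ii) For all $n\geqslant0$, $\ \mathbb P(\tau>n)\leqslant6\cdot2^{-n}$.*

*(iii) The set $\mathcal E$ is closed and has Hausdorff dimension $3$. In particular, it is nowhere dense and has Lebesgue measure zero.*

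**Proof.** Let $Z$ be the set of initial states for which some denominator vanishes. Every $A_n$ and $B_n$ is a rational function of $p_0$ that equals $2$ at $p_0=(1,1)$. So $Z$ lies in a countable union of complex algebraic curves. Let $K$ be the set of $p_0$ for which all states are defined and lie in $D$.

(i) If $\tau<\infty$, Lemma 1 applies. If $\tau=\infty$, Lemma 2 shows that
$$p_0\in Z\cup\Pi\cup K\cup(-K).\tag{10}$$
For $p_0\in\Pi\setminus Z$, we have $|u_n|=1$ for all $n$. For $p_0\in K$, Lemma 2 gives $0<|u_1|\leqslant|u_2|\leqslant\dots<1$. In neither case can $u_n$ tend to $0$ or $\infty$, so $x_n$ does not tend to a root. The case of $-K$ is symmetric.

(ii) Let $X\subset\mathbb D^2$ be given by a condition $(|u|,|t|)\in X'$, with $X'$ a Borel set. The real Jacobian of $G^n$ is $|J_n|^2$. Estimating one factor $|J_n|$ by (6) and the other by (7), we get
$$\operatorname{vol}G^n(X)\leqslant\int_X|J_n|^2\leqslant4\pi^2\iint_{X'}\frac{r^{2^n}s}{1-s^2}\,dr\,ds.\tag{11}$$
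Since
$$\int_r^{\sqrt r}\frac{s\,ds}{1-s^2}=\frac12\ln(1+r),$$
it follows that $\operatorname{vol}G^n(\Gamma)\leqslant2\pi^2(\ln2)\,2^{-n}$.

The maps $w$ and $z\mapsto-z$ are rotations of the sphere. Hence, in the coordinates $(u,t)$ on $D$, the density of $\mathbb P$ is at most $\pi^{-2}$.

Suppose that $\tau>n\geqslant1$ and that $p_0$ is outside the null set $Z\cup\Pi$. Then $p_n\in\pm D$. If $p_n\in D$, Lemma 2 gives $\zeta_0\in G^n(\mathbb D^2)\subset G^{n-1}(\Gamma)$. Counting both signs,
$$\mathbb P(\tau>n)\leqslant8(\ln2)\,2^{-n}<6\cdot2^{-n}.$$
The case $n=0$ is trivial.

(iii) If $p_\tau\in\pm Q$, then $p_{\tau+1}$ is an interior point of $\pm Q$. By continuity, the basins of $1$ and $-1$ are open, so $\mathcal E$ is closed.

For $p$ in a small ball about $(1,1)$, the segment from $p$ to $p-(2,2)$ joins the two basins and must meet $\mathcal E$. Thus the orthogonal projection of $\mathcal E\subset\mathbb R^4$ along this direction contains a three-dimensional ball. Hence $\dim_H\mathcal E\geqslant3$.

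The sets $Z$ and $\Pi$ have dimension at most two. By (10), it remains to prove that $\dim_HK\leqslant3$. We work in the coordinates $(u,t)$, in which $K\subset G^n(\Gamma)$ for every $n$. Below, $C$ denotes absolute constants.

Fix $n\geqslant1$. For $k\geqslant0$, put $h=2^{-k-4}$ and
$$\Gamma_k=\{(u,t)\in\Gamma:\ 2^{-k-1}<1-|u|\leqslant2^{-k}\}.$$
On $\Gamma$ we have $\frac12(1-|u|)\leqslant1-|t|\leqslant1-|u|$. Choose a maximal subset $\{c_j\}$ of $\Gamma_k$ that is $h/4$-separated in the maximum norm. The closures of the bidisks $\Delta(c_j,h/4)$ cover $\Gamma_k$. The bidisks $\Delta(c_j,2h)$ overlap with multiplicity at most $17^4$ and lie in
$$W_k=\{(u,t):\ 1-|u|\text{ and }1-|t|\text{ belong to }(2^{-k-3},2^{1-k})\}.$$
Define
$$\delta_{kj}=h^2\sup_{\Delta(c_j,h)}|J_n|>0.$$
The sub-mean value inequality bounds this supremum by $\pi^{-2}h^{-4}\int_{\Delta(c_j,2h)}|J_n|$. Therefore, by (7),
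$$\sum_j\delta_{kj}\leqslant Ch^{-2}\int_{W_k}|J_n|\leqslant Ch^{-2}\cdot4\pi^2\,2^{2-2k}\leqslant C.\tag{12}$$
On the other hand, (6) and the inequality $(1-a)^b\leqslant\min\{1,1/(ab)\}$ give
$$\delta_{kj}\leqslant2^{-k-5}(1-2^{-k-3})^{2^n-1}\leqslant2^{-k-5}\min\{1,2^{k+4-n}\}\leqslant2^{-\max\{k,n\}}.\tag{13}$$

Apply Lemma 4 to $g(\zeta)=G^n(c_j+h\zeta)$ with $\delta=\delta_{kj}$, for all $k$ and $j$. This gives a countable cover of $K$ by balls of radii at most $2^{-n}$. For any $\epsilon>0$, (12) and (13) bound the sum of the $(3+\epsilon)$-th powers of the radii by
$$2^{10}\sum_{k,j}\delta_{kj}^{1+\epsilon}\leqslant C\sum_{k\geqslant0}2^{-\epsilon\max\{k,n\}}.$$
The right-hand side tends to zero as $n\to\infty$. Hence $\dim_HK\leqslant3$. □

Estimate (9) is weak when $\rho$ is close to one. The next result shows that this costs only a bounded number of steps on average. For $p_0\notin\mathcal E$, let $N(\varepsilon)$ be the least $n$ such that $|x_j-x_*|\leqslant\varepsilon|x_j+x_*|$ for all $j\geqslant n$.

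**Proposition 1.** *For $F(z)=z^2-1$ and $0<\varepsilon\leqslant1/e$, the mean of $N(\varepsilon)$ under $\mathbb P$ is at most $\log_2\ln(1/\varepsilon)+C$, where $C$ is an absolute constant.*

**Proof.** Put $\ell=\ln(1/\rho)\in(0,\infty]$. By (9),
$$N(\varepsilon)\leqslant\tau+2+\log_2^+(1/\ell)+\log_2\ln(1/\varepsilon).$$
The mean of $\tau$ is finite by Theorem 1(ii). It remains to treat $\log_2^+(1/\ell)$. By (4) and the definition of $Q$, we have $\ell\geqslant\big|\ln|u_\tau|\big|$. We claim that
$$\mathbb P\big(\tau=k,\ \big|\ln|u_k|\big|\leqslant\eta\big)\leqslant32\sqrt\eta\qquad(k\geqslant0,\ 0<\eta\leqslant1).\tag{14}$$

The variable $\ln|u_0|$ has density $1/(2\cosh^2a)\leqslant1/2$. By independence, the density of $\ln|u_1|=\ln|u_0|+\ln|v_0|$ obeys the same bound. This proves (14) for $k=0,1$.

Let $k\geqslant2$, and suppose that the event in (14) occurs. Then $p_{k-1}\in\pm D$, and by symmetry we consider the plus sign. Put
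$$R=\{(u,t)\in\mathbb D^2:\ 0<|t|^2\leqslant|u|,\ \big|\ln|u/t|\big|\leqslant2\eta\}.$$
Recall that $u_k=u_{k-1}/t_{k-1}$. If $|t_{k-1}|^2\leqslant|u_{k-1}|$, then $\zeta_{k-1}\in R$. Otherwise,
$$\ln(1/|u_{k-1}|)<2\ln|t_{k-1}/u_{k-1}|\leqslant2\eta.$$
Since $\zeta_{k-2}\in\Gamma$ and $u_{k-2}/t_{k-2}=u_{k-1}$, we then have $\zeta_{k-2}\in R$. In either case,
$$\zeta_0\in G^{k-1}(R)\cup G^{k-2}(R).$$

For fixed $s=|t|$, the values of $|u|$ in $R$ fill an interval of length at most
$$\min\{1-s^2,4\eta\}\leqslant2\sqrt{\eta(1-s^2)}.$$
So (11) gives $\operatorname{vol}G^j(R)\leqslant8\pi^2\sqrt\eta$ for every $j\geqslant0$. Two sets and two signs give (14).

Summing (14) over $k\leqslant n$ with $\eta=4^{-n}$ and using Theorem 1(ii), we find
$$\mathbb P(\ell\leqslant4^{-n})\leqslant(32n+38)\,2^{-n}.$$
These bounds are summable, so $\log_2^+(1/\ell)$ has finite mean. □

Real initial pairs form a null set in $\mathbb C^2$, so they require a separate statement.

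**Proposition 2.** *For a real quadratic with two distinct real roots, $\mathcal E\cap\mathbb R^2$ has planar measure zero.*

**Proof.** A real affine change of variable reduces the problem to $F(z)=z^2-1$. The sets $Z\cap\mathbb R^2$ and $\Pi\cap\mathbb R^2$ are null. Real initial states have real orbits. So, in the coordinates $(u,t)$, we have $K\cap\mathbb R^2\subset G^n(\Gamma\cap\mathbb R^2)$ for every $n$. By (6), the area of the latter set is at most
$$\int_{\Gamma\cap\mathbb R^2}|J_n|\,du\,dt\leqslant4\int_0^1r^{2^n-1}\int_r^{\sqrt r}\frac{ds}{1-s}\,dr\leqslant4(\ln2)\,2^{-n}.$$
Let $n\to\infty$ and use (10). □

**Remark 1.** *Theorem 1 and both propositions remain true for $m_n=(1-\theta_n)x_n+\theta_ny_n$, with any prescribed sequence $\theta_n\in(0,1]$. Indeed, Lemma 1 uses only convexity. In (5), replace $\omega$ by*
$$w\Big(\frac{(1-\theta)w^{-1}(u)+w^{-1}(t)}{\theta}\Big),$$
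*and call the resulting map $G_\theta$. It is again birational, has real coefficients, maps $\mathbb D^2$ into $\Gamma$, and commutes with $(u,t)\mapsto(1/\bar u,1/\bar t)$. The proofs apply with $G_{\theta_1}\circ\dots\circ G_{\theta_n}$ in place of $G^n$.*

**Remark 2.** *The exponent two in (9) is exact for method (2). If $x_n\to1$ and $x_n\neq1$ for all $n$, then (3) gives $(y_n-1)/(x_n-1)\to0$, and hence $(x_{n+1}-1)/(x_n-1)^2\to1/4$.*

**Remark 3.** *The proof of Theorem 1 shows that $\mathcal E$ has positive three-dimensional Hausdorff measure. We do not know whether this measure is locally finite.*

## 3. Numerical Examples

**Example 1.** Let $F(z)=z^2-1$.

- From $(x_0,y_0)=(2,-8)$ we get $(x_1,y_1)=(5,-7)$, and then $x_2=y_2=-1$.
- From $(x_0,y_0)=(2,-10)$ we get $(x_1,y_1)=(7/2,26)$. So $\tau=1$, and $x_n\to1$ by Theorem 1.

Thus the half-planes containing $x_0$, $y_0$ and $m_0$ do not determine the limit, in contrast with Cayley's rule for Newton's method.

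**Example 2.** Attracting cycles are known to obstruct the secant method [7], the Weierstrass method [11] and the Ehrlich–Aberth method [8]. We exhibit one for method (2). Let
$$\mu=\frac{158+\sqrt{34774}}{218}\approx1.580174$$
be the positive root of $218\mu^2-316\mu-45=0$. This equation is equivalent to the second equality in
$$b=\frac{2\mu+9}{9\mu}=\frac{26(\mu-1)}{8\mu+5}\approx0.855064.$$
Define $f(z)=1+c_1z+c_2z^2+c_3z^3$ by
$$f(-\tfrac94)=\tfrac{13}4,\qquad f(1)=b,\qquad f(\mu)=b\mu.$$
Then $c_1\approx-0.625236$, $c_2\approx0.383765$ and $c_3\approx0.096535$.

Put $S(\alpha,\beta)=\alpha-f(\alpha)/[\alpha,\beta;f]$. This function is symmetric, and
$$\partial_\alpha S=\frac{(\beta-S)\big(c_2+c_3(2\alpha+\beta)\big)}{[\alpha,\beta;f]}.$$
In the following table, the values of $S$ are exact consequences of the definition of $f$. All decimal entries, there and in the matrices below, have error less than $10^{-4}$.

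| $(\alpha,\beta)$ | $S$ | $[\alpha,\beta;f]$ | $\partial_\alpha S$ | $\partial_\beta S$ |
|---|---|---|---|---|
| $(0,-9/4)$ | $1$ | $-1$ | $0.5413$ | $-0.0506$ |
| $(1,-9/4)$ | $2\mu-1$ | $-0.7369$ | $2.1524$ | $0.0723$ |
| $(1,\mu)$ | $0$ | $0.8551$ | $1.3479$ | $0.9185$ |
| $(0,\mu)$ | $-9/2$ | $2/9$ | $14.6738$ | $13.9492$ |

One step of (2) is the map
$$\Phi(x,m)=\Big(x',\frac{x'+S(x',m)}2\Big),\qquad x'=S(x,m).$$
By the table, $\Phi$ interchanges $(0,-\frac94)$ and $(1,\mu)$, and no denominator vanishes on this cycle. The derivatives of $\Phi$ at these two states are
$$M_0\approx\begin{pmatrix}0.5413&-0.0506\\0.8532&-0.0437\end{pmatrix},\qquad M_1\approx\begin{pmatrix}1.3479&0.9185\\10.5634&14.1728\end{pmatrix}.$$
Allowing for the rounding errors, we obtain
$$0.35<\operatorname{tr}(M_1M_0)<0.37,\qquad0.18<\det(M_1M_0)<0.19.$$
So the real matrix $M_1M_0$ has two complex conjugate eigenvalues of modulus less than $0.44$, and the cycle is attracting.

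Fix $d\geqslant3$. By the implicit function theorem, the cycle persists and remains attracting for all polynomials of degree at most $d$ with coefficients close to those of $f$. On an open set of initial pairs, $x_{2n}$ and $x_{2n+1}$ then have different limits. Hence $\mathcal E$ has interior points for a nonempty open set of polynomials of degree $d$, and Theorem 1(iii) does not extend to any degree above two.
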